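\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\SC}{\mathsf{K}}
\newcommand{\reach}{\mathrm{reach}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Dichotomy for Linearly-Realizable MDPs with a Suboptimality Gap:\\ Leaks, Resets and Stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the optimal $Q$-function is linear in $d$ known features and has a suboptimality gap. Reinforcement learning (RL) is then sample-efficient with a simulator, yet Wang, Wang and Kakade (2021) showed that it can be exponentially hard online. They asked for a natural property of the MDP that explains when the online problem is tractable.

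This work identifies such a property. The \emph{leak coefficient} of a transition kernel measures how rare a set of states can be if it is reached by a sequence of individually likely steps. For known dynamics, a polynomial leak coefficient suffices for sample-efficient online RL, with any number of states and actions. It is also necessary, in every family of dynamics that is closed under giving the agent a register to write in. The same condition decides whether \emph{every} algorithm that uses resets can be simulated online with polynomial overhead. For linear dynamical systems with Gaussian noise, even unknown ones, the criterion is classical: the problem is tractable online if and only if the system is stabilizable.
\end{abstract}

\section{Introduction}

Linear realizability of the optimal $Q$-function does not by itself permit sample-efficient RL \citep{weisz21}. Adding a gap between optimal and suboptimal actions makes the problem tractable for an agent with a generative model \citep{du20good}, or merely with the ability to reset to states it has seen \citep{li21}. Without resets, \citet{wwk} proved a $2^{\Omega(\min\{d,H\})}$ lower bound for horizon $H$, on a specially designed ``leaking complete graph''.

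One hard instance does not tell us which environments are hard. \citet{wwk} gave two sufficient conditions, low variance and hypercontractive features. Both must hold under all policies, and they involve the rewards or the features as well as the dynamics. Whether they can be replaced by a more natural characterization of the MDP was left open. A closely related question is what a simulator supplies that online interaction lacks.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Dynamics} & \textbf{Resets} & \textbf{Online RL}\\ \hline
Leaking complete graph & Polynomial & Exponential \citep{wwk}\\ \hline
Any known dynamics & Polynomial & At most $\poly\cdot\Lambda_{1/\poly}$ (Theorem~\ref{thm:upper})\\ \hline
Any dynamics plus a register & Polynomial & $\Omega(\Lambda_{8\Delta})$ for large $d$ (Theorem~\ref{thm:lower})\\ \hline
Stabilizable linear system & Polynomial & Polynomial (Theorem~\ref{thm:linear})\\ \hline
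Other linear system with $B\ne0$ & Polynomial & Exponential (Theorem~\ref{thm:linear})\\ \hline
\end{tabular}
\caption{Sample complexity with a linear $Q^*$ and gap $\Delta$. Here $\Lambda_p$ is the leak coefficient. The middle column is due to \citet{li21}.}
\end{table}

\paragraph{Our contributions.}
We answer both questions with one quantity. A \emph{$p$-funnel} is a sequence of sets of states, one per level, such that from every state of each set some action enters the next set with probability at least $p$. The leak coefficient $\Lambda_p$ measures how unlikely the end of a funnel can be under the policy that is best at reaching it.

On the negative side, every funnel can be turned into a hard linearly realizable instance with a gap, provided the agent can also write a label into the state. The dynamics may be fully known. On the positive side, funnels are the only source of the power of resets. Any algorithm that makes $N$ reset queries, for any task, can be simulated online at a cost of $\Lambda_{1/\poly(N,H)}\cdot\poly(N,H)$ times the estimation complexity of the model. Together these results give a dichotomy (Theorem~\ref{thm:dichotomy}). In particular, in a family of dynamics with registers, if resets give a superpolynomial advantage for anything, then they do so for the problem of \citet{wwk}.

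We then bound the leak coefficient of systems with Gaussian noise. If one trajectory can be made to track another at rate $1-1/\tau$, then $\Lambda_p\le p^{-O(\tau)}$, whatever the horizon and the state dimension. This gives the stabilizability criterion for linear systems and an upper bound for unknown contracting nonlinear systems. The exponent $\tau$ is optimal up to a constant factor.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:pre} sets up the problem. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:gauss} treats systems with Gaussian noise, and Section~\ref{sec:disc} discusses scope and open problems.

\section{Related work}\label{sec:related}

\paragraph{Previous hardness results.}
\citet{du20good} used nearly orthogonal features to prove hardness under approximate realizability. \citet{weisz21} obtained exact realizability by letting each action name a candidate parameter. \citet{wwk} replaced the decaying values of that construction by a decaying survival probability, which preserves a constant gap. \citet{weisz22} reduced the number of actions to a polynomial, without a gap. Each of these works designs its own transition kernel. Our lower bound borrows the devices of \citet{weisz21} and \citet{wwk}, but must work with a kernel that is given in advance.

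\paragraph{Existing upper bounds.}
Realizability suffices online in deterministic systems \citep{wen17,du20det}, under a gap together with low variance or hypercontractivity \citep{du19dmq,wwk}, and under low Bellman rank or bilinear structure \citep{jiang17,du21}. With resets, it suffices under a gap \citep{li21} or under bounded coverability \citep{mhammedi24}, a notion due to \citet{xie23}. None of these conditions is assumed here. For instance, the linear systems of Section~\ref{sec:gauss} have infinite coverability. Stabilizability is a standard hypothesis for learning with known quadratic costs \citep{simchowitz20,tsiamis22}. Our rewards are unknown, bounded and possibly discontinuous, so instability causes no blow-up in cost and enters for a different reason.

\paragraph{Techniques.}
Walking down a funnel by retrying each step is the splitting method of rare-event simulation \citep{kahn51,aldous94}. Alternating between model estimation and data collection is standard \citep{ross12,foster21}. The decision-estimation coefficient of \citet{foster21} characterizes learnability of a given model class through a minimax problem, whereas $\Lambda_p$ is an explicit property of the kernel. Spreading a Gaussian shift over several contracting steps, as in Lemma~\ref{lem:gauss}, is an idea from privacy amplification by iteration \citep{feldman18}.

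\section{Preliminaries}\label{sec:pre}

We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean or operator norm. The parameters $\Delta,\epsilon,\delta$ lie in $(0,1/2]$.

\subsection{Markov decision processes and access models}

The state space is a disjoint union $\cS=\cS_1\cup\dots\cup\cS_H$ of standard Borel spaces, and the action set $\cA$ is finite or countable. Episodes start at a fixed state $s_1$; a random start can be modelled by one extra level. For $s\in\cS_h$ with $h<H$, the \emph{dynamics} $P(\cdot|s,a)$ is a distribution on $\cS_{h+1}$.

Rewards lie in $[-4,4]$, have mean $r(s,a)\in[-2,2]$, and are independent of the next state given $(s,a)$. A learner can round each reward randomly to $\pm4$ without changing its mean, so we take all rewards to be $\pm4$. An MDP is then a pair $M=(P,r)$, and $M(s,a)$ denotes the joint law of the reward and the next state. Policies may be randomized and history dependent. With the usual value functions,
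\begin{equation}\label{eq:pd}
V^*(s_1)-V^\pi(s_1)=\E^\pi\sum_{h=1}^H\big(V^*(s_h)-Q^*(s_h,a_h)\big).
\end{equation}

An \emph{online algorithm} interacts with $M$ in full episodes. A \emph{reset algorithm} makes adaptive queries $(s,a)$, where $s$ is $s_1$ or a state returned earlier, and each query returns a fresh sample from $M(s,a)$.

\subsection{Linear $Q^*$ with a gap}

The learner is given features $\phi:\cS\times\cA\to\R^d$ with $\|\phi\|\le1$.

\begin{assumption}[Realizability]\label{a:real}
There are $\theta_1,\dots,\theta_H$ in the unit ball such that $Q^*(s,a)=\phi(s,a)^\top\theta_h$ for all $s\in\cS_h$ and $a\in\cA$.
\end{assumption}

\begin{assumption}[Gap]\label{a:gap}
For all $(s,a)$, the difference $V^*(s)-Q^*(s,a)$ is either $0$ or at least $\Delta$.
\end{assumption}

Under Assumption~\ref{a:real}, the sum in \eqref{eq:pd} lies in $[0,2H]$. For any $\theta=(\theta_h)$ with $\|\theta_h\|\le1$, put $Q_\theta(s,a)=\phi(s,a)^\top\theta_h$ and $V_\theta(s)=\sup_aQ_\theta(s,a)$. By the Bellman equation, $Q^*=Q_\theta$ holds exactly when
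\begin{equation}\label{eq:reward}
r(s,a)=Q_\theta(s,a)-\E_{s'\sim P(\cdot|s,a)}V_\theta(s'),
\end{equation}
where the last term is zero at level $H$. We denote this MDP by $M(P,\theta)$.

The online sample complexity $\SC(P,d,\Delta,\epsilon)$ is the least $K\ge1$ with the following property. For every $\phi$, some online algorithm that knows $P$ and $\phi$ uses $K$ episodes and returns a policy of expected suboptimality at most $\epsilon$ whenever Assumptions~\ref{a:real} and~\ref{a:gap} hold. Unknown dynamics are treated in Theorems~\ref{thm:sim}, \ref{thm:linear} and~\ref{thm:nonlinear}.

\subsection{The leak coefficient}

For measurable $T\subseteq\cS_k$, let $\reach(T)=\sup_\pi\Pr^\pi[s_k\in T]$.

\begin{definition}
Let $p\in(0,1]$. A \emph{$p$-funnel} is a sequence of measurable sets $L_1=\{s_1\}$, $L_2\subseteq\cS_2,\dots,L_k\subseteq\cS_k$ such that every $s\in L_h$ with $h<k$ has an action $a$ with $P(L_{h+1}|s,a)\ge p$. The \emph{leak coefficient} $\Lambda_p(P)$ is the supremum of $1/\reach(L_k)$ over all $p$-funnels.
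\end{definition}

Following the funnel shows that $1\le\Lambda_p\le p^{-(H-1)}$. Deterministic dynamics have $\Lambda_p=1$. A chain that survives each step with probability $p$, and otherwise dies for good, attains the upper bound. The policy in $\reach(L_k)$ may leave the funnel and return to it, so very noisy dynamics can have a small leak coefficient.

\section{Hard Instances from Any Funnel}\label{sec:lower}

Let $P^+$ denote $P$ with a register attached. Its states are pairs $(s,\ell)$ and its actions are pairs $(a,i)$, with labels $\ell,i\in\{0,1,2,\dots\}$. The next state is $(s',i)$ with $s'\sim P(\cdot|s,a)$. The register has no influence on the original process. The following definition also allows it to be noisy and implicit.

\begin{definition}\label{def:reg}
Dynamics $P'$ \emph{extends $P$ by a register} if there are a measurable map $z$ from states of $P'$ to states of $P$ that preserves levels and the initial state, a map $a\mapsto\bar a$ from actions of $P'$ to actions of $P$, and a measurable label $\ell(s)\in\{0,1,2,\dots\}$, such that at every state $s$ below level $H$:
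\begin{enumerate}
\item if $s'\sim P'(\cdot|s,a)$, then $z(s')\sim P(\cdot|z(s),\bar a)$;
\item for every action $b$ of $P$, every label $i$ and every $\eta>0$, some $a$ with $\bar a=b$ gives $\ell(s')=i$ with probability at least $1-\eta$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:lower}
Let $P'$ extend $P$ by a register, and let $d\ge2$ and $\Delta\le1/8$. For every $8\Delta$-funnel $L_1,\dots,L_k$ of $P$,
\[
\SC(P',d,\Delta,\Delta/2)\ge\frac18\min\Big\{\frac1{\reach(L_k)},\ \frac{e^{\Delta^2(d-1)/16}}{k}\Big\}.
\]
In particular, the left side is at least $\frac18\min\{\Lambda_{8\Delta}(P),\,e^{\Delta^2(d-1)/16}/H\}$.
\end{theorem}

In the hard family, the optimal behavior is to follow the funnel while writing a secret label $\sigma$. The rewards reveal almost nothing unless the agent writes $\sigma$ or arrives at the end of the funnel.

\subsection{Construction of the MDP family}

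The case $k=1$ is trivial, so let $k\ge2$. Put $p=8\Delta$, $\gamma=p/16$, $m=\lfloor e^{\gamma^2(d-1)/4}\rfloor$ and $\eta=\min\{\gamma,1/m\}$. There are unit vectors $v_1,\dots,v_m\in\R^{d-1}$ with $|\ip{v_i}{v_j}|\le\gamma$ for $i\ne j$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $m(m-1)e^{-\gamma^2(d-1)/2}<1$. Set $v_j=0$ for $j\notin[m]$.

\paragraph{Actions.}
A state $s$ at level $h$ is \emph{live} if $h\le k$ and $z(s)\in L_h$. Otherwise it is \emph{dead}.
\begin{itemize}
\item At a live state with $h<k$, fix an action $b$ with $P(L_{h+1}|z(s),b)\ge p$. For $i\in[m]$, let $a_i(s)$ be an action that maps to $b$ and writes $i$ with probability at least $1-\eta$. These actions are distinct because $\eta<1/2$.
\item At a live state of level $k$, let $a_1(s),\dots,a_m(s)$ be any distinct actions.
\item At a dead state, let $a_0(s)$ write $0$ with probability at least $1-\eta$. At level $H$ it is arbitrary.
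\end{itemize}

\paragraph{Features.}
Let $q_j(s,a)$ be the probability that the next state is live and has label $j$. It vanishes at levels $h\ge k$. Put $\psi(s,a)=\sum_jq_j(s,a)v_j$, except that $\psi(s,a_i(s))=v_i$ at live states of level $k$. For $i\in[m]$ define
\[
U^i(s)=\begin{cases}\ip{v_{\ell(s)}}{v_i}&\text{if $s$ is live and }\ell(s)\ne i,\\0&\text{otherwise,}\end{cases}
\]
so that $|U^i|\le\gamma$. Define
\[
c(s,a)=\begin{cases}U^i(s)-\ip{\psi(s,a)}{v_i}&\text{if $s$ is live and }a=a_i(s),\\-2&\text{otherwise.}\end{cases}
\]
The features are $\phi(s,a)=(c(s,a),\psi(s,a))/\sqrt8$, except that $\phi(s,a_0(s))=0$ at dead states. Since $|c|\le2$ and $\|\psi\|\le1$, we have $\|\phi\|\le1$.

\paragraph{Rewards.}
For $\sigma\in[m]$, let $M_\sigma=M(P',\theta)$ with $\theta_h=(1,v_\sigma)/\sqrt2$ at every level. Assumption~\ref{a:real} holds by \eqref{eq:reward}. Apart from the pairs with zero features, $4Q^*=c+\ip{\psi}{v_\sigma}$.

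\begin{lemma}[Values and gap]\label{lem:gap}
In $M_\sigma$ we have $4V^*=U^\sigma$, and Assumption~\ref{a:gap} holds. The unique optimal action at a live state $s$ is $a_\sigma(s)$.
\end{lemma}

\begin{proof}
At a dead state, $4Q^*$ is $0$ for $a_0(s)$ and at most $-1$ for every other action. Now let $s$ be live. Then $4Q^*(s,a_\sigma(s))=U^\sigma(s)$. For $i\ne\sigma$,
\[
U^\sigma(s)-4Q^*(s,a_i(s))=U^\sigma(s)-U^i(s)+\ip{\psi(s,a_i(s))}{v_i-v_\sigma}.
\]
Below level $k$, the action $a_i(s)$ has $q_i\ge p-\eta$ and $\sum_{j\ne i}q_j\le\eta$. The right side is therefore at least
\[
-2\gamma+(p-\eta)(1-\gamma)-2\eta\ge p-6\gamma\ge p/2.
\]
At level $k$ it is at least $1-3\gamma\ge p/2$. Every remaining action has $4Q^*\le-1\le U^\sigma(s)-p/2$. Finally, $p/2=4\Delta$.
\end{proof}

\subsection{The information-theoretic argument}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For every pair $(s,a)$,
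\[
\E\,U^\sigma(s')=\Big\langle\sum_jq_j(s,a)v_j,\,v_\sigma\Big\rangle-q_\sigma(s,a).
\]
Let $r_\sigma$ be the mean reward of $M_\sigma$, and suppose that $s$ is not a live state of level $k$. By \eqref{eq:reward} and Lemma~\ref{lem:gap}, there are two cases. If $s$ is dead and $a=a_0(s)$, then $|4r_\sigma(s,a)|\le\eta$. Otherwise
\[
4r_\sigma(s,a)=c(s,a)+q_\sigma(s,a).
\]
Define a reference MDP $M_0=(P',r_0)$ by $4r_0=c$ in the second case and $r_0=0$ elsewhere. Since $\sum_\sigma q_\sigma\le1$ and $\eta\le1/m$, the average of $\TV(M_\sigma(s,a),M_0(s,a))$ over $\sigma\in[m]$ is at most $1/m$ at levels $h<k$. At levels $h\ge k$ it is zero, except at live states of level $k$. By the first part of Definition~\ref{def:reg} and backward induction, an episode visits such a state with probability at most $\reach(L_k)$.

Couple the runs of a $K$-episode algorithm on $M_\sigma$ and on $M_0$ step by step. On average over $\sigma$, they differ with probability at most $K\,\reach(L_k)+K(k-1)/m$. The policy returned on $M_0$ plays $a_\sigma(s_1)$ at $s_1$ with average probability at most $1/m$. If the expected suboptimality on $M_\sigma$ is at most $\Delta/2$, then by \eqref{eq:pd} the policy returned on $M_\sigma$ plays it with probability at least $1/2$. Hence
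\[
\frac12\le\frac1m+K\,\reach(L_k)+\frac{K(k-1)}m\le K\Big(\reach(L_k)+\frac km\Big).
\]
The theorem follows from $m\ge\frac12e^{\Delta^2(d-1)/16}$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

We now show how to remove the resets from an arbitrary algorithm. Linear structure plays no role until Theorem~\ref{thm:upper}.

\subsection{Covering the queries of a reset algorithm}

Fix an MDP with dynamics $P$ and a reset algorithm $\bB$ that makes at most $N$ queries.

\begin{lemma}\label{lem:rare}
If $T\subseteq\cS_k$ has $\reach(T)<1/\Lambda_p(P)$, then $\bB$ queries a state of $T$ with probability at most $Np$.
\end{lemma}

\begin{proof}
Let $L_k=T$, and for $h<k$ let $L_h$ be the set of $s\in\cS_h$ such that $P(L_{h+1}|s,a)\ge p$ for some $a$. If $s_1\in L_1$, then $\{s_1\},L_2,\dots,L_k$ is a $p$-funnel, contrary to the hypothesis. So $\bB$ starts outside $L=\bigcup_hL_h$. Each query made outside $L$ returns a state in $L$ with probability less than $p$. A union bound finishes the proof.
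\end{proof}

For measurable $g:\cS\times\cA\to[0,1]$, let $\nu(g)$ be the expected sum of $g$ over the queries of $\bB$, and let $\mu^\pi(g)=\E^\pi\sum_hg(s_h,a_h)$. The next lemma gives a single policy that sees nearly everything $\bB$ sees.

\begin{lemma}[Covering policy]\label{lem:cover}
Let $\eta\in(0,1)$, $p=\eta/(NH)$ and $\Lambda\ge\Lambda_p(P)$. There is a policy $\pi$ such that, for all $g$,
\[
\nu(g)\le\frac{N\Lambda}{\eta}\,\mu^\pi(g)+3N\eta .
\]
\end{lemma}

\begin{proof}
Let $F(\pi,g)=(N\Lambda/\eta)\mu^\pi(g)-\nu(g)$. Fix $g$, and let $T_h$ be the set of $s\in\cS_h$ with $g(s,a)>\eta$ for some $a$. If some $T_h$ has $\reach(T_h)\ge1/\Lambda$, then $\sup_\pi\mu^\pi(g)\ge\eta/\Lambda$, and so $\sup_\pi F(\pi,g)\ge0$. Otherwise, by Lemma~\ref{lem:rare}, all queries have $g\le\eta$ except with probability $HNp=\eta$, and so $\nu(g)\le2N\eta$. Thus $\inf_g\sup_\pi F\ge-2N\eta$.

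It remains to exchange the infimum and the supremum. Let $\mu_0=\mu^{\pi_0}$, where $\pi_0$ draws each action from a fixed distribution of full support. We claim that $\nu\ll\mu_0$. Since $\cA$ is countable, a $\mu_0$-null set of pairs projects to a null set of states. If $Z\subseteq\cS_{h+1}$ is null, then $P(Z|s,a)=0$ for $\mu_0$-almost every pair at level $h$. By induction on $h$, almost surely no query returns a state of $Z$, so none is made there. This proves the claim. Running a policy is a special reset algorithm, so also $\mu^\pi\ll\mu_0$.

The densities of the measures $\mu^\pi$ form a convex subset of $L^1(\mu_0)$, because a mixture of policies is a policy. The functions $g$ form a convex, weak-$*$ compact subset of $L^\infty(\mu_0)$. The payoff is affine and continuous in each argument. Under these conditions the minimax theorem of \citet{sion58} gives $\sup_\pi\inf_gF=\inf_g\sup_\pi F$. Take $\pi$ within $N\eta$ of the supremum.
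\end{proof}

\subsection{The simulation algorithm}

A \emph{forecaster} outputs an MDP $M_t=(P_t,r_t)$ before each episode $t$, based on the earlier episodes. It has \emph{error $\mathcal E$} on $M$ over $K$ episodes if, however the policies are chosen,
\[
\E\sum_{t=1}^K\sum_{h=1}^H\KL\big(M(s^t_h,a^t_h)\,\big\|\,M_t(s^t_h,a^t_h)\big)\le\mathcal E .
\]

\paragraph{The algorithm.}
The input is a forecaster and a reset algorithm $\bB$ that makes at most $N$ queries on every MDP.
\begin{enumerate}
\item For $t=1,\dots,K$, obtain $M_t$ from the forecaster. Let $\pi_t$ be the covering policy of $\bB$ in $M_t$, with $\eta=\delta^2/(6N^2)$. Run $\pi_t$ for one real episode.
\item Draw $t$ uniformly from $[K]$, run $\bB$ on $M_t$, and return its output.
\end{enumerate}
All resets take place inside the forecasts.

\subsection{Analysis}

\begin{theorem}[Simulating resets]\label{thm:sim}
Let $p=\delta^2/(6N^3H)$. Suppose that the forecaster has error $\mathcal E$ on $M$ and that $\Lambda_p(P_t)\le\Lambda$ for all of its forecasts. If
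\[
K\ge48HN^4\Lambda\mathcal E/\delta^4,
\]
then the output distribution of the online algorithm is within total variation $\delta$ of that of $\bB$ on $M$.
\end{theorem}

\begin{proof}
Condition on the episodes before $t$. Let $g_t(s,a)=\TV(M(s,a),M_t(s,a))^2$. Let $e_t$ be the KL divergence from the law of an episode of $\pi_t$ in $M$ to its law in $M_t$. The chain rule gives $\E\sum_te_t\le\mathcal E$.

The covering guarantee holds in $M_t$, so we first change measure, as in \citet{foster21}. Let $\Hel$ be the Hellinger distance, normalized so that $\TV^2\le\Hel^2\le\KL$. Let $\omega$ and $\omega_t$ be the laws of $(s_h,a_h)$ under $\pi_t$ in $M$ and in $M_t$. Write $\omega\otimes M$ for the joint law of a pair drawn from $\omega$ and its outcome in $M$. The triangle inequality and data processing give
\[
\sqrt{\E_{\omega_t}g_t}\le\Hel(\omega_t\otimes M,\omega_t\otimes M_t)
\le\Hel(\omega_t,\omega)+\Hel(\omega\otimes M,\omega_t\otimes M_t)\le2\sqrt{e_t}.
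\]
Hence $\mu^{\pi_t}(g_t)\le4He_t$ in $M_t$. Let $\nu_t$ be the query measure of $\bB$ in $M_t$. By Lemma~\ref{lem:cover},
\[
\frac1K\,\E\sum_t\nu_t(g_t)\le\frac{6N^3\Lambda}{\delta^2}\cdot\frac{4H\mathcal E}K+\frac{\delta^2}{2N}\le\frac{\delta^2}N .
\]
Couple the runs of $\bB$ on $M_t$ and on $M$ query by query. They differ with probability at most $\nu_t(\sqrt{g_t})\le\sqrt{N\nu_t(g_t)}$. By Jensen's inequality, the average of this bound is at most $\delta$.
\end{proof}

To apply the theorem we need a reset algorithm and a forecaster. Both are standard, and Appendices~\ref{app:reset} and~\ref{app:fore} prove them in the form used here.

\begin{lemma}[Cf.\ \citealp{du20good,li21}]\label{lem:reset}
There is a reset algorithm that makes $\poly(d,H,1/\Delta,1/\epsilon)$ queries on every MDP and has expected suboptimality at most $\epsilon$ under Assumptions~\ref{a:real} and~\ref{a:gap}.
\end{lemma}

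\begin{lemma}\label{lem:fore}
If $P$ is known, there are forecasters with $P_t=P$ that have error $6H\log|\mathcal R|$ when $r$ lies in a known finite class $\mathcal R$, and error $7dH\log(9K)$ under Assumption~\ref{a:real}.
\end{lemma}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for all dynamics $P$,
\[
\SC(P,d,\Delta,\epsilon)\le W\cdot\Lambda_{1/W}(P),\qquad\text{where }W=\Big(\frac{dH}{\Delta\epsilon}\Big)^C .
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:sim} with $\delta=\epsilon/(4H)$ to the algorithm of Lemma~\ref{lem:reset} at accuracy $\epsilon/2$, using Lemma~\ref{lem:fore}. The expected suboptimality is at most $\epsilon/2+2H\delta=\epsilon$. The factor $\log(9K)$ is absorbed into $W$ because $\log\Lambda_p\le H\log(1/p)$. Finally, $\Lambda_p$ is nonincreasing in $p$.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{thm:dichotomy}
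Let $\mathfrak P$ be a family of dynamics with arbitrary horizons. Consider the following statements, in each of which $C$ is some constant depending only on $\mathfrak P$.
\begin{enumerate}
\item[(a)] \emph{Leaks are polynomial:} $\Lambda_p(P)\le(H/p)^C$ for all $P\in\mathfrak P$ and $p\le1/2$.
\item[(b)] \emph{Resets can be simulated:} for every $P\in\mathfrak P$, finite class $\mathcal R$ of mean rewards, $N$-query reset algorithm and $\delta$, some online algorithm using $(NH/\delta)^C\log(2|\mathcal R|)$ episodes reproduces the output distribution within total variation $\delta$ on all $(P,r)$ with $r\in\mathcal R$.
\item[(c)] \emph{Linear $Q^*$ with a gap is tractable online:} $\SC(P,d,\Delta,\epsilon)\le(dH/(\Delta\epsilon))^C$ for all $P\in\mathfrak P$ and all $d,\Delta,\epsilon$.
\end{enumerate}
Then (a) and (b) are equivalent, and they imply (c). If $P^+\in\mathfrak P$ whenever $P\in\mathfrak P$, then all three are equivalent.
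\end{theorem}

\begin{proof}
Statement (a) implies (b) by Theorem~\ref{thm:sim} and Lemma~\ref{lem:fore}, and it implies (c) by Theorem~\ref{thm:upper}.

Assume (b) and fix a $p$-funnel. Let $\mathcal R$ consist of the two functions that equal $+2$ or $-2$ on $L_k$ and vanish elsewhere. A reset algorithm can retry each funnel action until it succeeds. By Markov's inequality it arrives in $L_k$ within $10H/p$ queries with probability at least $0.9$. After $100$ more queries it outputs the correct sign with overall probability at least $0.85$. Its $K$-episode simulation with $\delta=0.1$ is correct with probability at least $3/4$ on both MDPs. The two online runs can be coupled until $L_k$ is visited, so $K\,\reach(L_k)\ge1/2$. This gives (a).

Assume (c) and closure under registers. Put $x=H/p\ge2$, $\Delta=p/8$ and $d=1+\lceil x^3\rceil$. Theorem~\ref{thm:lower} for $P^+$ gives $\min\{\Lambda_p(P),e^{x/1024}/x\}\le x^{C'}$ for a constant $C'$. For large $x$ this forces $\Lambda_p(P)\le x^{C'}$. For bounded $x$, use $\Lambda_p(P)\le x^x$.
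\end{proof}

The register does not itself create a leak, since $\Lambda_p(P^+)\le\Lambda_p(P)/p$. To see this, note that a funnel of $P^+$ projects to a funnel of $P$. Once the projection of $L_{k-1}$ has been reached, one more action enters $L_k$ with probability at least $p$, whatever the current label.

\section{Systems with Gaussian Noise}\label{sec:gauss}

Consider states $x_h\in\R^n$ with $x_1=0$ and
\[
x_{h+1}=f_h(x_h,a_h)+\xi_h,\qquad\xi_h\sim N(0,I_n)\text{ independent}.
\]
Let $\tau$ be a positive integer. The system is \emph{$(\kappa,\tau)$-trackable} if there is a norm with $\|x\|\le\|x\|_*\le\kappa\|x\|$ such that
\[
\inf_{b\in\cA}\|f_h(y,b)-f_h(x,a)\|_*\le(1-1/\tau)\|y-x\|_*\qquad\text{for all }h,x,y,a.
\]

\subsection{Trackable systems have small leaks}

\begin{lemma}\label{lem:gauss}
A $(\kappa,\tau)$-trackable system has $\Lambda_p\le p^{-53\kappa^2\tau}$ for all $p\le1/2$.
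\end{lemma}

The agent cannot stay inside the funnel. It can, however, stay near it at no cost in probability, and pay to enter only during the last $\tau$ steps.

\begin{proof}
Let $t=\sqrt{2\log(1/p)}$ and $\xi\sim N(0,I_n)$. If $\Pr[c+\xi\in L]\ge p$, then
\begin{equation}\label{eq:gauss}
\E\,\dist(c+\xi,L)\le t\qquad\text{and}\qquad\Pr[c+v+\xi\in L]\ge p^2e^{-\|v\|^2}\ \text{ for all }v.
\end{equation}
For the first bound, recall that a $1$-Lipschitz function $F$ of $\xi$ satisfies $\Pr[F\le\E F-u]\le e^{-u^2/2}$ \citep[Theorem~5.6]{blm}. Take $F=\dist(c+\xi,L)$ and $u=\E F$. The second bound is Cauchy--Schwarz, since the likelihood ratio of the two Gaussians has second moment $e^{\|v\|^2}$.

Fix a $p$-funnel $L_1,\dots,L_k$. If $k\le\tau$, then $\reach(L_k)\ge p^\tau$, so assume $k>\tau$. Let $D_h$ be the $\|\cdot\|_*$-distance from $x_h$ to $L_h$. Let $G_h$ be the closed set of $c$ with $\Pr[c+\xi\in L_{h+1}]\ge p$. Every $x\in L_h$ has an action $a$ with $f_h(x,a)\in G_h$. Applying trackability to a nearly closest such $x$, we find an action $b$ with
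\[
f_h(x_h,b)=c+v,\qquad c\in G_h,\qquad\|v\|_*\le(1-1/\tau)D_h+\kappa t .
\]
Consider the policy that always plays the first such action. By \eqref{eq:gauss},
\[
\E[D_{h+1}\mid x_h]\le(1-1/\tau)D_h+2\kappa t.
\]
Since $D_1=0$, we get $\E D_h\le2\kappa t\tau$ for all $h$. Hence $D_{k-\tau}\le4\kappa t\tau$ with probability at least $1/2$.

Now suppose that $D_h\le4\kappa tj$, where $j=k-h\ge1$. Split $v=w+v'$ with $\|w\|_*\le4\kappa t(j-1)$ and $\|v'\|_*\le5\kappa t$. By \eqref{eq:gauss}, the point $x_{h+1}-w=c+v'+\xi_h$ lies in $L_{h+1}$ with probability at least
\[
p^2e^{-25\kappa^2t^2}\ge p^{52\kappa^2}.
\]
On this event $D_{h+1}\le4\kappa t(j-1)$. If $j=1$, then $w=0$ and $x_k\in L_k$. Applying this for $j=\tau,\dots,1$ gives $\reach(L_k)\ge\frac12p^{52\kappa^2\tau}\ge p^{53\kappa^2\tau}$.
\end{proof}

\subsection{Linear systems}

Let $f_h(x,u)=Ax+Bu$. Inputs are unconstrained, and we take $u\in\mathbb Q^{n'}$ to keep the action set countable. Features are arbitrary. The pair $(A,B)$ is \emph{stabilizable} if $A+BJ$ has spectral radius less than $1$ for some gain $J$. We call it \emph{$(\kappa,\tau)$-stabilizable} if $\|(A+BJ)x\|_*\le(1-1/\tau)\|x\|_*$ for some $J$ and some norm as above.

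Every stabilizable pair has this property for some $(\kappa,\tau)$. Choose $1-1/\tau$ above the spectral radius and set $\|x\|_*=\sum_{j\ge0}(1-1/\tau)^{-j}\|(A+BJ)^jx\|$. A $(\kappa,\tau)$-stabilizable system is $(\kappa,\tau)$-trackable, as one sees by letting $b$ approach $a+J(y-x)$.

\begin{theorem}[Stabilizability decides tractability]\label{thm:linear}
Let $H\ge3$ and $d\ge2$.
\begin{enumerate}
\item[(a)] Suppose that $(A,B)$ is unknown and lies in a known compact set of $(\kappa,\tau)$-stabilizable pairs. Under Assumptions~\ref{a:real} and~\ref{a:gap}, an online algorithm achieves expected suboptimality $\epsilon$ with
\[
\poly(n,n')\cdot\big(dH/(\Delta\epsilon)\big)^{O(\kappa^2\tau)}\quad\text{episodes.}
\]
\item[(b)] Suppose that $(A,B)$ is not stabilizable and $B\ne0$. There are constants $\Delta,c>0$, depending only on $(A,B)$, such that $\SC(P,d,\Delta,\Delta/2)\ge c\,e^{c\min\{d,H\}}$.
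\item[(c)] For every $\tau<H$, some $(1,\tau)$-stabilizable system in $\R^2$ has $\SC(P,d,\Delta,\Delta/2)\ge\frac18(32\Delta)^{-\tau/8}$ whenever $\Delta\le1/32$ and $d\ge C\tau\Delta^{-2}\log(1/\Delta)$. Here $C$ is universal.
\end{enumerate}
\end{theorem}

\begin{proof}
For known $(A,B)$, part (a) follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:gauss}. Appendix~\ref{app:unknown} removes this knowledge.

For (b) and (c), we first observe that a system with $B\ne0$ already contains a register. Take a unit vector $e$ with $e^\top B\ne0$. Partition $\R$ into labelled intervals so that every label is carried by arbitrarily long intervals. Let $\ell(x)$ be the label of $e^\top x$. From any state, an input can place the mean of $e^\top x_{h+1}$ near the middle of any interval. This gives the second part of Definition~\ref{def:reg}. So the system extends by a register any Markov chain $z(x_h)$ that the inputs do not affect, viewed as dynamics with one action.

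(b) By the Hautus test \citep{hautus70}, a pair that is not stabilizable has a unit vector $w\in\mathbb C^n$ with $w^*A=\lambda w^*$, $w^*B=0$ and $|\lambda|\ge1$. Then $z_h=w^*x_h$ obeys $z_{h+1}=\lambda z_h+\zeta_h$, where $\zeta_h=w^*\xi_h$. If $\lambda$ is real, take $w$ real and work in $\R$. Otherwise the real and imaginary parts of $w$ are linearly independent, and we work in $\mathbb C$. In either case $\zeta_h$ is a nondegenerate Gaussian. Let $k=\min\{d,H\}$ and $L_1=\{0\}$.

If $|\lambda|>1$, the sets $L_h=\{|z|\le1\}$ for $h\ge2$ form a $p$-funnel with $p=\min_{|z|\le1}\Pr[|\lambda z+\zeta|\le1]>0$. Since $z_k$ is $\lambda^{k-2}\zeta_1$ plus an independent term, $\reach(L_k)=O(|\lambda|^{-k})$.

If $|\lambda|=1$, the sets $L_h=\{|z|\ge h-1\}$ for $h\ge2$ form a $p$-funnel with $p=\min_{|u|=1}\Pr[\mathrm{Re}(\bar u\zeta)\ge1]>0$. The real and imaginary parts of $z_k$ are centered Gaussians of variance at most $k-1$, so $\reach(L_k)\le4e^{-(k-1)/4}$.

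In both cases apply Theorem~\ref{thm:lower} with $\Delta=p/8$.

(c) Let $\lambda=1-1/\tau$, $A=\mathrm{diag}(\lambda,0)$ and $B=(0,1)^\top$, and let $z$ be the first coordinate. Choose $t\ge0$ with $e^{-t^2}=32\Delta$. By the second bound in \eqref{eq:gauss} for a half-line, a standard normal exceeds $t$ with probability at least $e^{-t^2}/4=8\Delta$. So the sets $L_h=\{z\ge t\sum_{j=0}^{h-2}\lambda^j\}$ for $h\ge2$ form an $8\Delta$-funnel. At level $k=\tau+1$ the threshold is at least $t\tau/2$ and the variance of $z_k$ is at most $\tau$. Thus $\reach(L_k)\le e^{-t^2\tau/8}=(32\Delta)^{\tau/8}$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\subsection{Unknown nonlinear systems}

Contractions are closed under averaging, so they can be forecast by dynamics with small leaks. Appendix~\ref{app:fore} uses this to prove the following.

\begin{theorem}\label{thm:nonlinear}
Let $f$ belong to a known finite class $\mathcal F$. Suppose that every member is $(1-1/\tau)$-Lipschitz in the state for each level and action, and that any two members are within distance $R$ pointwise. Under Assumptions~\ref{a:real} and~\ref{a:gap}, an online algorithm achieves expected suboptimality $\epsilon$ with $(dH/(\Delta\epsilon))^{O(\tau)}(1+R^2)\log(2|\mathcal F|)$ episodes.
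\end{theorem}

\section{Discussion}\label{sec:disc}

\paragraph{The source of the separation.}
The leaking complete graph is essentially a two-state dying chain with a register. Theorem~\ref{thm:dichotomy} shows that its mechanism is the general one. The amount of noise is not what matters: a stabilizable system receives fresh Gaussian noise at every step and is tractable. Hardness comes from noise whose effects accumulate and cannot be undone by the agent.

\paragraph{The role of the register.}
Some hypothesis of this kind is needed for (c) to imply (a) in Theorem~\ref{thm:dichotomy}. The dying chain alone has an exponential leak coefficient, but it is tabular. The theorem says that polynomial leakage is the weakest sufficient condition on known dynamics among those that are unaffected by attaching a register.

\paragraph{Knowledge of the dynamics.}
Theorem~\ref{thm:sim} requires small leaks of the forecasts, and not only of the true dynamics. The reachability variant in \citet[Appendix~C]{wwk} shows why. Each of its MDPs has $\Lambda_p=1$, but only because of a shortcut that the learner cannot find.

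\paragraph{Open problems.}
Our results concern samples alone. The covering policy comes from a minimax argument, and we do not know when it can be computed efficiently. Theorem~\ref{thm:linear} uses unconstrained inputs, and the criterion for bounded inputs may be different. It also remains open to characterize $\SC(P,d,\Delta,\epsilon)$ for dynamics that have large leaks but no register.

\appendix

\section{Proof of Lemma~\ref{lem:reset}}\label{app:reset}

We combine the backward induction of \citet{du20good} with the core sets and restarts of \citet{yin22}.

\paragraph{The algorithm.}
Keep initially empty sets $C_h\subseteq\cS_h\times\cA$. Let $\Sigma_h=\lambda I+\sum_{C_h}\phi\phi^\top$ with $\lambda=(\Delta/8)^2$. A state $s\in\cS_h$ is \emph{covered} if $\phi(s,a)^\top\Sigma_h^{-1}\phi(s,a)\le1$ for all $a$. A \emph{pass} does the following for $h=H,\dots,1$.
\begin{enumerate}
\item From each $(s,a)\in C_h$, run a batch of $n_0$ rollouts that follow $\hat\pi$ at later levels. Let $y(s,a)$ be the average return.
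\item Set $\hat\theta_h=\Sigma_h^{-1}\sum_{C_h}\phi\,y$. On $\cS_h$, let $\hat\pi$ play the first action that maximizes $\phi^\top\hat\theta_h$ to within $\Delta/4$.
\end{enumerate}
The pass ends with a batch of $n_0$ rollouts of $\hat\pi$ from $s_1$, and then outputs $\hat\pi$. Whenever a rollout is about to apply $\hat\pi$ at an uncovered state, a violating pair is added to the core set of that level and a new pass begins.

\paragraph{Number of queries.}
Each addition at least doubles $\det\Sigma_h$. Hence $2^{|C_h|}\le(1+|C_h|/(\lambda d))^d$, which gives $|C_h|\le D=O(d\log(2/\Delta))$. There are at most $HD+1$ passes, each with at most $HD+1$ batches. This holds on every MDP.

\paragraph{Correctness.}
Let $\zeta=\Delta/(8\sqrt D)$, and call level $h$ \emph{accurate} if $|y-Q^*|\le\zeta$ on $C_h$. Since
\[
\hat\theta_h-\theta_h=\Sigma_h^{-1}\Big(\sum_{C_h}\phi\,(y-Q^*)-\lambda\theta_h\Big),
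\]
accuracy gives $\|\hat\theta_h-\theta_h\|_{\Sigma_h}\le\sqrt D\zeta+\sqrt\lambda=\Delta/4$. At a covered state, $\hat\pi$ then loses at most $3\Delta/4$, so it is optimal by Assumption~\ref{a:gap}.

Suppose all levels after $h$ are accurate in the current pass. Until it is interrupted, a batch at level $h$ coincides with independent rollouts of an optimal policy, namely $\hat\pi$ corrected at the uncovered states. By Hoeffding's inequality, it finishes with error above $\zeta$ with probability at most $2e^{-n_0\zeta^2/(32H^2)}$. If an episode of $\hat\pi$ meets an uncovered state with probability above $\epsilon/(4H)$, the last batch finishes with probability at most $e^{-n_0\epsilon/(4H)}$.

A polynomial $n_0$ makes the union of these events over all batches have probability at most $\epsilon/(4H)$. By \eqref{eq:pd}, the expected suboptimality is at most $2H\cdot2\cdot\epsilon/(4H)=\epsilon$. \qed

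\section{Proofs of Lemma~\ref{lem:fore} and Theorem~\ref{thm:nonlinear}}\label{app:fore}

Both proofs run exponential weights separately at each level. The weights can be rounded to rationals at an arbitrarily small cost in error. There are then only countably many forecasts, so the choice of $\pi_t$ raises no measurability issue.

\begin{proof}[Proof of Lemma~\ref{lem:fore}]
For a $\beta$-exp-concave loss, the exponentially weighted average of $q$ experts has regret at most $\beta^{-1}\log q$ \citep[Section~3.3]{cbl}. Square loss with predictions in $[-2,2]$ and outcomes $\pm4$ is $\frac1{72}$-exp-concave. Suppose some expert is uniformly within $\alpha$ of $r$. Taking expectations in the regret bound gives
\[
\E\sum_t(r_t-r)^2(s_h^t,a_h^t)\le72\log q+K\alpha^2.
\]
The probability of the reward $+4$ is $(4+r)/8\in[1/4,3/4]$, so the KL divergence is at most $(r_t-r)^2/12$. The error per level is therefore at most $6\log q+K\alpha^2/12$.

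For a finite class take $\alpha=0$. Under Assumption~\ref{a:real}, use the rewards \eqref{eq:reward} with $\theta_h$ and $\theta_{h+1}$ in a $K^{-1/2}$-net of the unit ball. Then $q\le(3\sqrt K)^{2d}$ and $\alpha=2K^{-1/2}$, so the error per level is at most $6d\log(9K)+1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Fix a level $h<H$. For $g\in\mathcal F$ let $u^t_g=(g_h-f_h)(x_h^t,a_h^t)$. Forecast $f_h$ by the average of the maps $g_h$ under the weights
\[
w_t(g)\propto\exp\Big(-\frac14\sum_{i<t}\|x^i_{h+1}-g_h(x^i_h,a^i_h)\|^2\Big).
\]
The same weights are proportional to the terms of
\[
Z_t=\sum_{g\in\mathcal F}\exp\Big(-\frac14\sum_{i<t}\big(\|u_g^i\|^2-2\ip{u_g^i}{\xi_h^i}\big)\Big).
\]
Here $Z_1=|\mathcal F|$, and $Z_t\ge1$ because of the term $g=f$. Jensen's inequality over $\xi_h^t$, together with $1-e^{-x}\ge x/(1+x)$, gives
\[
\E_{\xi^t_h}\log\frac{Z_{t+1}}{Z_t}\le\log\sum_gw_t(g)e^{-\|u_g^t\|^2/8}\le-\frac1{8+R^2}\sum_gw_t(g)\|u_g^t\|^2 .
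\]
By convexity, the expected total squared error of the forecast is at most $(8+R^2)\log|\mathcal F|$. The KL error of the transitions is half of this.

Forecast the rewards as in Lemma~\ref{lem:fore}, with one net for each member of $\mathcal F$. The two KL errors add, so
\[
\mathcal E=O\big(dH\log(9K)+H(1+R^2)\log|\mathcal F|\big).
\]
Every forecast is $(1-1/\tau)$-Lipschitz in the state, hence $(1,\tau)$-trackable with $b=a$. Apply Lemma~\ref{lem:gauss} and Theorem~\ref{thm:sim} as in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}(a) for Unknown Systems}\label{app:unknown}

Let $\mathcal C$ be the compact set, and let $M(P_\circ,\theta)$ be the true MDP, with $P_\circ=(A_\circ,B_\circ)$. For every $P=(A,B)\in\mathcal C$, the MDP $M(P,\theta)$ has the same $Q^*$, so it also satisfies both assumptions.

Let $\mathbb A_P$ be the algorithm for known $P$ at accuracy $\epsilon/2$, followed by one episode of the policy it returns. It takes at most $T=(dH/(\Delta\epsilon))^{O(\kappa^2\tau)}$ steps. By \eqref{eq:pd}, its expected suboptimality is the mean of a function of the transcript with values in $[0,2H]$, and this function is the same under both dynamics.

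Let $\delta=\epsilon/(20H)$. It suffices to select, with probability $1-\delta$, a pair $P$ for which the transcripts of $\mathbb A_P$ on $M(P,\theta)$ and $M(P_\circ,\theta)$ are within total variation $4\delta$. The expected suboptimality is then at most $\epsilon/2+2H\cdot5\delta=\epsilon$.

\paragraph{The accuracy required.}
Run $\mathbb A_P$ on $M(P,\theta)$. With probability at least $1-2\delta$, all noise vectors have norm at most $\rho=\sqrt{nT/\delta}$ and all inputs have norm at most some finite $U_P$. The bound $U_P$ can be chosen independently of $\theta$, because the law of the transcript has density at most $2^T$ with respect to its law when all mean rewards are zero.

Let $J$ be the gain of $P$. Within an episode, put $y_1=0$ and $y_{h+1}=(A+BJ)y_h+\xi_h$. On the event above, $\|y_h\|\le\kappa\tau\rho$, and by induction
\begin{equation}\label{eq:split}
x_h=y_h+\sum_{j=0}^{h-2}A^jB\,(u_{h-1-j}-Jy_{h-1-j}).
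\end{equation}
Set $\alpha=\delta/(T\kappa\tau\rho)$ and suppose that
\begin{equation}\label{eq:close}
\|A_\circ-A\|\le\alpha,\qquad\|A_\circ^jB_\circ-A^jB\|\le\beta_P\quad(0\le j\le H-2).
\end{equation}
For $j\le H-3$, the matrix
\[
(A_\circ-A)A^jB=A_\circ(A^jB-A_\circ^jB_\circ)+(A_\circ^{j+1}B_\circ-A^{j+1}B)
\]
has norm at most $(\|A\|+2)\beta_P$. By \eqref{eq:split}, for every $h<H$,
\[
\|(A_\circ-A)x_h+(B_\circ-B)u_h\|\le\delta/T+C_P\beta_P,
\]
where $C_P\ge1$ is finite and does not depend on $\theta$ or $P_\circ$. Take $\beta_P=\delta/(TC_P)$.

The two Gaussian transitions are then within total variation $\delta/T$. By \eqref{eq:reward}, so are the two reward distributions. A step-by-step coupling therefore fails with probability at most $2\delta+2\delta$. Hence \eqref{eq:close} suffices.

\paragraph{Selecting $P$.}
For $P\in\mathcal C$, consider the open set of pairs $P_\circ$ that satisfy \eqref{eq:close} strictly with tolerances $\alpha/2$ and $\beta_P/2$. Finitely many of these sets cover $\mathcal C$. Let $\beta>0$ be the least $\beta_P$ among their centers.

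With zero inputs, $x_2=\xi_1$ and $x_3=A_\circ x_2+\xi_2$. Least squares on $\poly(n,1/\alpha,1/\delta)$ such episodes estimates $A_\circ$ to within $\alpha/4$ with probability $1-\delta/2$.

Next, for each $i\in[n']$, run one episode whose first input is $U$ times the $i$th basis vector and whose other inputs are zero. Then $x_{j+2}/U$ is the $i$th column of $A_\circ^jB_\circ$ plus noise that vanishes as $U\to\infty$, uniformly on $\mathcal C$. For a large enough integer $U$, these $n'$ episodes estimate all the matrices $A_\circ^jB_\circ$ to within $\beta/4$ with probability $1-\delta/2$.

Choose any center $P$ that matches the estimates to within $3\alpha/4$ and $3\beta_P/4$. One exists because the open sets cover $\mathcal C$, and any such center satisfies \eqref{eq:close}. Running $\mathbb A_P$ completes the algorithm. \qed

\end{document}
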